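# A SHORT PROOF OF THE COMPLEXITY OF FULLY FIRST-ORDER METHODS FOR CONTEXTUAL STOCHASTIC BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contextual stochastic bilevel optimization (CSBO) attaches a separate lower-level problem to every value of a random context. A recent paper gives two gradient-only algorithms for CSBO, with complexities $\widetilde{\mathcal O}(\epsilon^{-8})$ and $\widetilde{\mathcal O}(\epsilon^{-6})$. We derive both rates from one mean-square estimate, which compares the computed hypergradient with a bounded unbiased one. The proof is self-contained and never introduces the minimizer of the penalized problem. It also leads to a correction. For fixed stepsize-damping parameters $(c_0,a_1)$, the $\widetilde{\mathcal O}(\epsilon^{-6})$ statement holds when $c_0=1$, and a counterexample refutes it when $c_0<1$. With a faster-growing penalty, the same proof gives $\widetilde{\mathcal O}(\epsilon^{-4})$ for every $(c_0,a_1)$, which answers a question left open in that paper.

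## 1 INTRODUCTION

Contextual stochastic bilevel optimization (Hu et al., 2023) is the problem

$$\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_{\eta,\xi}[f(x,y^\star(x;\xi);\eta,\xi)],\qquad y^\star(x;\xi):=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)],\tag{1}$$

where $g$ is strongly convex in $y$ and one can sample from $\mathbb P_\xi$ and $\mathbb P_{\eta|\xi}$. A constant context $\xi$ gives ordinary stochastic bilevel optimization (SBO).

The paper *Fully First-Order Methods for Contextual Stochastic Bilevel Optimization*, cited below as [FFO], solves (1) by a penalty method. Its Theorem 3.1 gives the complexity $\widetilde{\mathcal O}(\epsilon^{-8})$. Its main result, Theorem 3.4, gives $\widetilde{\mathcal O}(\epsilon^{-6})$ for a variant based on random truncated multilevel Monte Carlo (RT-MLMC). The analysis uses fourteen lemmas and revolves around the minimizer of a penalized lower-level problem. That minimizer is tracked by the inner loop, differentiated in the penalty parameter, and expanded once for the bias and again for the variance.

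We show that this minimizer can be left out altogether. The paper contains three results.

- **A short proof.** With penalty $\lambda$ and $T$ inner steps, the hypergradient estimator has mean-square error $\mathcal O(\lambda^{-2}+T^{-1})$ relative to a bounded unbiased estimator that depends on neither $\lambda$ nor $T$. This one estimate controls the bias, the second moment and the differences between levels. Both theorems follow from it.
- **A correction.** The accelerated algorithm multiplies its stepsize by $a_1$ on levels above a fraction $c_0$ of the top level. We prove a convergence bound for all $(c_0,a_1)$. It yields the claimed rate for every fixed pair for which the claim is true, and we disprove the claim for the remaining pairs. The counterexample is independent of the main proof.
- **A better rate.** Changing one exponent in the penalty schedule gives $\widetilde{\mathcal O}(\epsilon^{-4})$ for all fixed $(c_0,a_1)$, with no additional smoothness.

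### 1.1 Related Work

The hypergradient formula and the smoothness of $F$ are standard (Ghadimi & Wang, 2018). The penalty estimator is due to Kwon et al. (2023). Hu et al. (2023) applied RT-MLMC to CSBO and obtained $\widetilde{\mathcal O}(\epsilon^{-4})$ using Hessians. We know of no proof of the theorems of [FFO] other than the original one.

The closest ideas come from SBO. Kwon et al. (2024) exploit shared samples by tracking the difference of the two inner iterates. Chen et al. (2026) analyze that difference through strong monotonicity. Both papers project it onto a small ball and compare it with a difference of exact minimizers. The rescaled difference $v$ and the maps $D_i$ in our Lemma A.3, together with their monotonicity and Lipschitz properties, appear in the finite-sum work of Zhou & Niu (2026, Section 4.1). They too track the penalized solution and enforce a bound on $v$. Ying et al. (2026) study related difference quotients with clipping.

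The interpretation of such a difference as an adjoint variable is known from equilibrium propagation (Scellier & Bengio, 2019). Stochastic iterations for the adjoint equation are used by Grazzi et al. (2021) and Dagréou et al. (2022). Our Lemma A.2 is a recursion in the style of Chung (1954), and the outer descent argument is that of Ghadimi & Lan (2013) with a bias term.

Our simplification is to compare $v$ directly with the adjoint vector of the *unpenalized* problem, and to linearize only at that vector. The adjoint vector is bounded a priori, so no projection or penalized solution is needed. None of the results cited above is used without proof.

### 1.2 Preliminaries and Notation

Subscripts $1$ and $2$ on $\nabla$ refer to $x$ and $y$. We put $\bar f:=\mathbb E_{\eta|\xi}f$ and $\bar g:=\mathbb E_{\eta|\xi}g$. A map $A$ is $\mu$-strongly monotone if $\langle A(q)-A(q'),q-q'\rangle\ge\mu\|q-q'\|^2$ for all $q,q'$. The history before outer iteration $k$ is $\mathcal F_k$, and stationarity is measured by

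$$S_K:=\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x_k)\|^2 .$$

The letter $C$ denotes a constant that may change between occurrences. Except in Appendix B, it depends only on the constants in Assumptions 2.1 and 2.2 and on the constant $a$ in Algorithm 1. The notation $\widetilde{\mathcal O}$ suppresses logarithmic factors.

## 2 ALGORITHMS

We work under the hypotheses of [FFO].

**Assumption 2.1.** *For all $\eta$ and $\xi$, the following hold.*

*(i) As functions of $(x,y)$, $f$ is $C^1$ and $g$ is $C^2$.*

*(ii) The function $g$ is $\mu_g$-strongly convex in $y$.*

*(iii) The maps $f,\nabla f,\nabla g,\nabla^2g$ are Lipschitz in $(x,y)$, with constants $\ell_{f,0},\ell_{f,1},\ell_{g,1},\ell_{g,2}$.*

*(iv) At each $(x,y)$, the variances of $\nabla f$ and $\nabla g$ given $\xi$ are at most $\tau_f^2$ and $\tau_g^2$.*

**Assumption 2.2.** *The inner starting point $y_k^0$, determined by $\mathcal F_k$ and $\xi_k$, satisfies $\bar g(x_k,y_k^0;\xi_k)-\min_y\bar g(x_k,y;\xi_k)\le b$. Also, $\Delta:=F(x_1)-\inf F<\infty$.*

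The first condition is Assumption 2.3 of [FFO]. The second is tacit there and cannot be dropped, as the example $f(x,y)=x$ shows.

### 2.1 The Basic Algorithm

Let $\lambda_0:=2\ell_{f,1}/\mu_g$ and $\beta_t:=8/(\mu_g(t+1))$. Given $x$, $\xi$, a penalty $\lambda\ge\lambda_0$ and a starting point $z^0=y^0$, the inner loop draws independent samples $\eta,\eta^0,\eta^1,\dots$ from $\mathbb P_{\eta|\xi}$ and runs

$$\begin{aligned}y^{t+1}&=y^t-\beta_t\nabla_2g(x,y^t;\eta^t,\xi),\\ z^{t+1}&=z^t-\beta_t\big(\nabla_2g(x,z^t;\eta^t,\xi)+\lambda^{-1}\nabla_2f(x,z^t;\eta^t,\xi)\big).\end{aligned}\tag{2}$$

After $T$ steps it returns

$$u(T,\lambda):=\nabla_1f(x,z^T;\eta,\xi)+\lambda\big(\nabla_1g(x,z^T;\eta,\xi)-\nabla_1g(x,y^T;\eta,\xi)\big).\tag{3}$$

> **Algorithm 1** [FFO]. Input: $x_1$ and $a>0$. For $k=1,\dots,K$:
>
> 1. Draw $\xi_k\sim\mathbb P_\xi$ and set $T_k=k$.
> 2. From $(x_k,\xi_k,y_k^0)$, compute $G_k=u(T_k,\lambda_0(k+1)^{1/4})$.
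> 3. Set $x_{k+1}=x_k-\alpha_kG_k$, where $\alpha_k=a/\sqrt{k+1}$.

### 2.2 The Accelerated Algorithm

Fix an integer $N\ge1$ and parameters $c_0\in(0,1]$ and $a_1\in(0,1)$. Put $m:=\lfloor c_0N\rfloor$ and

$$\lambda_n:=\lambda_02^{\theta n},\qquad u_n:=u(2^n,\lambda_n),\qquad p_n:=\frac{2^{-n}}{1-2^{-N}},\qquad s_n:=\begin{cases}1,&n\le m,\\a_1,&n>m.\end{cases}$$

The algorithm of [FFO] has $\theta=1/4$, which is our default. We will also consider $\theta=1/2$.

> **Algorithm 2** [FFO]. Input: $x_1,N,\alpha_0,c_0,a_1$. For $k=1,\dots,K$:
>
> 1. Independently draw $\xi_k\sim\mathbb P_\xi$ and a level $n=n_k\in\{1,\dots,N\}$ with probabilities $p_n$.
> 2. From $(x_k,\xi_k,y_k^0)$, compute $u_0,u_{n-1},u_n$ using the same samples.
> 3. Set $G_k=s_n\big(u_0+p_n^{-1}(u_n-u_{n-1})\big)$ and $x_{k+1}=x_k-\alpha_0G_k$.

The factor $s_n$ is the adaptive stepsize rule of [FFO], written as part of the direction.

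## 3 COMPLEXITY ANALYSIS

Assumptions 2.1 and 2.2 are in force throughout. The two theorems are numbered as in [FFO].

**Theorem 3.1.** *Algorithm 1 satisfies $S_K\le C\log(K+1)/\sqrt K$. Hence $S_K\le\epsilon^2$ for some $K=\widetilde{\mathcal O}(\epsilon^{-4})$. This takes $\widetilde{\mathcal O}(\epsilon^{-4})$ samples of $\xi$ and evaluations of $\nabla_1f,\nabla_1g$, and $\widetilde{\mathcal O}(\epsilon^{-8})$ samples of $\eta$ and evaluations of $\nabla_2f,\nabla_2g$.*

The proof is in Appendix A.6. For Algorithm 2 we need the first two moments of its direction, which are bounded in Appendix A.5.

**Lemma 3.2.** *For $\theta\in\{1/4,1/2\}$, Algorithm 2 satisfies*

$$\|\mathbb E[G_k\mid\mathcal F_k]-\nabla F(x_k)\|^2\le C2^{-2\theta c_0N},\qquad \mathbb E[\|G_k\|^2\mid\mathcal F_k]\le C\Big(1+\sum_{n=1}^Ns_n^22^{(1-2\theta)n}\Big).$$

**Remark 3.3.** The second bound is $\mathcal O(2^{N/2})$ for $\theta=1/4$, as in Lemma 3.2 of [FFO]. For $\theta=1/2$ it is $\mathcal O(N)$.

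**Theorem 3.4.** *For all values of its inputs, Algorithm 2 satisfies*

$$S_K\le C\Big(\frac1{\alpha_0K}+2^{-c_0N/2}+\alpha_0\big(2^{c_0N/2}+a_1^22^{N/2}\big)\Big).\tag{4}$$

*Suppose that $c_0=1$ or, more generally, that $c_0$ is bounded away from zero and $a_12^{(1-c_0)N/4}=\mathcal O(1)$. Then $S_K\le\epsilon^2$ for suitable*

$$N=\Theta(\log\epsilon^{-1}),\qquad\alpha_0=\Theta(\epsilon^4),\qquad K=\Theta(\epsilon^{-6}).$$

*This takes $\mathcal O(\epsilon^{-6})$ samples of $\xi$ and evaluations of $\nabla_1f,\nabla_1g$. In expectation, it takes $\mathcal O(\epsilon^{-6}\log\epsilon^{-1})$ samples of $\eta$ and evaluations of $\nabla_2f,\nabla_2g$.*

The proof is in Appendix A.7.

The statement in [FFO] places no condition on $(c_0,a_1)$. However, the final bound in its proof contains both $2^{-c_0N/2}$ and $\alpha_02^{N/2}$. When $\alpha_0=\Theta(\epsilon^4)$ and $c_0<1$ is fixed, these cannot both be $\mathcal O(\epsilon^2)$. The next result, proved in Appendix B, shows that no other proof can cover this case.

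**Proposition 3.5.** *There is an instance satisfying Assumptions 2.1 and 2.2 with the following property. Fix any $c_0,a_1\in(0,1)$. Suppose that, as $\epsilon\to0$, Algorithm 2 achieves $S_K\le\epsilon^2$ with $\alpha_0=\mathcal O(\epsilon^4)$ and $N\to\infty$. Then*

$$K=\Omega\big(\epsilon^{-4-\min\{2/c_0,\,5/2\}}\big).$$

*In particular, $K$ is not $\widetilde{\mathcal O}(\epsilon^{-6})$.*

A different penalty schedule removes the restriction and improves the rate. After its Theorem 3.4, [FFO] asks whether logarithmic variance, and with it the exponent $4$, can be attained. Remark 3.3 and the following corollary show that they can.

**Corollary 3.6.** *For every fixed $c_0\in(0,1]$ and $a_1\in(0,1)$, Algorithm 2 with $\theta=1/2$ and suitable $N,\alpha_0,K$ achieves $S_K\le\epsilon^2$ with expected sample and gradient complexities $\mathcal O(\epsilon^{-4}\log^2\epsilon^{-1})$.*

## REFERENCES

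[FFO] Anonymous. Fully first-order methods for contextual stochastic bilevel optimization. Manuscript under double-blind review.

Xingyu Chen, Ming Yang, Quanqi Hu, and Tianbao Yang. A single-loop, constant-batch first-order penalty method for stochastic bilevel optimization. *arXiv:2610.07290*, 2026.

Kai Lai Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3):463–483, 1954.

Mathieu Dagréou, Pierre Ablin, Samuel Vaiter, and Thomas Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. In *NeurIPS*, 2022.

Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Saeed Ghadimi and Mengdi Wang. Approximation methods for bilevel programming. *arXiv:1802.02246*, 2018.

Riccardo Grazzi, Massimiliano Pontil, and Saverio Salzo. Convergence properties of stochastic hypergradients. In *AISTATS*, 2021.

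Yifan Hu, Jie Wang, Yao Xie, Andreas Krause, and Daniel Kuhn. Contextual stochastic bilevel optimization. In *NeurIPS*, 2023.

Jeongyeol Kwon, Dohyun Kwon, Stephen Wright, and Robert Nowak. A fully first-order method for stochastic bilevel optimization. In *ICML*, 2023.

Jeongyeol Kwon, Dohyun Kwon, and Hanbaek Lyu. On the complexity of first-order methods in stochastic bilevel optimization. In *ICML*, 2024.

Benjamin Scellier and Yoshua Bengio. Equivalence of equilibrium propagation and recurrent backpropagation. *Neural Computation*, 31(2), 2019.

Jialin Ying, Guohua Wu, and Yihuan Liao. Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes. *arXiv:2612.27908*, 2026.

Qihao Zhou and Shanshui Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. *arXiv:2610.24538*, 2026.

## A PROOFS OF MAIN RESULTS

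### A.1 Methodology and Roadmap

Lemma A.1 writes $\nabla F$ as the mean of a bounded vector $U_1$, built from $y^\star$ and an adjoint vector $w$. Lemma A.2 is a rate for stochastic approximation. Lemma A.3 applies it twice, to show that $y^t$ approaches $y^\star$ and that $\lambda(z^t-y^t)$ comes close to $w$. It follows that $u(T,\lambda)$ is close to $U_1$. The bilevel structure plays no further role after that point.

### A.2 The Gradient and Smoothness of $F$

By Assumption 2.1 and dominated convergence, derivatives commute with $\mathbb E_{\eta|\xi}$, so $\bar f$ and $\bar g$ inherit (i)–(iii). With all derivatives evaluated at $(x,y^\star(x;\xi))$, define

$$w:=-(\nabla^2_{22}\bar g)^{-1}\nabla_2\bar f,\qquad U_i(\eta):=\nabla_if+\nabla^2_{i2}g\,w\quad(i=1,2).$$

**Lemma A.1.** *The vectors $w,U_1,U_2$ have norm at most $C$. Moreover, $\mathbb E_{\eta|\xi}U_2=0$, $\mathbb E_{\eta,\xi}U_1=\nabla F(x)$, and $\nabla F$ is $C$-Lipschitz.*

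*Proof.* The bounds follow from $\|\nabla f\|\le\ell_{f,0}$, $\|\nabla^2g\|\le\ell_{g,1}$ and $\nabla^2_{22}\bar g\succeq\mu_gI$. The identity for $U_2$ is the definition of $w$.

The implicit function theorem, applied to $\nabla_2\bar g(x,y^\star;\xi)=0$, gives $D_xy^\star=-(\nabla^2_{22}\bar g)^{-1}\nabla^2_{21}\bar g$. Thus $y^\star$ is $C$-Lipschitz in $x$, and the gradient of $x\mapsto\bar f(x,y^\star(x;\xi);\xi)$ is $\mathbb E_{\eta|\xi}U_1$. This gradient is bounded, so averaging it over $\xi$ gives $\nabla F$.

Finally, $U_1$ is a sum of products of bounded $C$-Lipschitz functions of $x$. For the inverse Hessian, this follows from $H^{-1}-\tilde H^{-1}=H^{-1}(\tilde H-H)\tilde H^{-1}$. Hence $U_1$ and its mean are $C$-Lipschitz. □

### A.3 A Useful Lemma

For $\lambda\ge\lambda_0$, put $\rho_t:=\lambda^{-2}+(t+1)^{-1}$. Note that $\rho_t\le C$ and $\frac t{t+1}\rho_t\le\rho_{t+1}$.

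**Lemma A.2.** *Let the sequence $q^{t+1}=q^t-\beta_tA_t(q^t)$ be adapted to a filtration $(\mathcal G_t)$, where the random maps $A_t$ are $C$-Lipschitz and $\frac{\mu_g}2$-strongly monotone. Suppose that a deterministic point $q^\star$ satisfies*

$$\|q^0-q^\star\|\le C,\qquad\mathbb E\|A_t(q^\star)\|^2\le C,\qquad\mathbb E\big\|\mathbb E[A_t(q^\star)\mid\mathcal G_t]\big\|^2\le C\rho_t .$$

*Then $\mathbb E\|q^t-q^\star\|^2\le C\rho_t$ for all $t\ge0$.*

*Proof.* Let $e_t:=q^t-q^\star$ and $r_t:=\mathbb E\|e_t\|^2$. Expanding the square and using the two properties of $A_t$ gives

$$\|e_{t+1}\|^2\le(1-\mu_g\beta_t+C\beta_t^2)\|e_t\|^2-2\beta_t\langle e_t,A_t(q^\star)\rangle+2\beta_t^2\|A_t(q^\star)\|^2 .$$

Under the expectation, we may replace $A_t(q^\star)$ in the inner product by $\bar A:=\mathbb E[A_t(q^\star)\mid\mathcal G_t]$. Since $-2\langle e_t,\bar A\rangle\le\frac{\mu_g}2\|e_t\|^2+\frac2{\mu_g}\|\bar A\|^2$, there is a constant $C_1$ with

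$$r_{t+1}\le\Big(1-\frac4{t+1}+\frac{C_1}{(t+1)^2}\Big)r_t+\frac{C_1\rho_t}{t+1}.$$

Fix an integer $t_0\ge\max\{1,C_1\}$. The recursion bounds $r_0,\dots,r_{t_0}$ by a constant. As $\rho_t\ge1/(t+1)$, some constant $M\ge C_1$ satisfies $r_t\le M\rho_t$ for all $t\le t_0$. For $t\ge t_0$, this inequality propagates by induction:

$$r_{t+1}\le\Big(1-\frac2{t+1}\Big)M\rho_t+\frac{M\rho_t}{t+1}=\frac t{t+1}M\rho_t\le M\rho_{t+1}.\qquad\square$$

### A.4 The Convergence Rate of the Inner Loop

**Lemma A.3.** *Fix $x$, $\xi$ and a starting point $y^0$ as in Assumption 2.2. For all $\lambda\ge\lambda_0$ and $T\ge0$,*

$$\mathbb E\|u(T,\lambda)-U_1(\eta)\|^2\le C\Big(\frac1{\lambda^2}+\frac1{T+1}\Big).$$

*Proof.* We suppress $x$ and $\xi$, and let $\mathcal G_t:=\sigma(\eta^0,\dots,\eta^{t-1})$. Strong convexity gives $\|y^0-y^\star\|^2\le2b/\mu_g$. Given $\mathcal G_t$, the vector $\nabla_2g(y^\star;\eta^t)$ has mean zero and variance at most $\tau_g^2$. So Lemma A.2 with $A_t=\nabla_2g(\cdot\,;\eta^t)$ gives $\mathbb E\|y^t-y^\star\|^2\le C\rho_t$.

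Now put $v^t:=\lambda(z^t-y^t)$ and, for $i=1,2$,

$$D_i(y,v;\eta):=\nabla_if(y+v/\lambda;\eta)+\lambda\big(\nabla_ig(y+v/\lambda;\eta)-\nabla_ig(y;\eta)\big).$$

In this notation, (2) and (3) give exactly

$$v^0=0,\qquad v^{t+1}=v^t-\beta_tD_2(y^t,v^t;\eta^t),\qquad u(T,\lambda)=D_1(y^T,v^T;\eta).$$

Since $\ell_{f,1}/\lambda\le\mu_g/2$, both maps are $(\ell_{g,1}+\mu_g/2)$-Lipschitz in $v$, and $D_2$ is $\frac{\mu_g}2$-strongly monotone in $v$.

At $v=w$, the second term of $D_i$ equals $\int_0^1\nabla^2_{i2}g(y+sw/\lambda;\eta)\,w\,ds$. Because $\nabla f$ and $\nabla^2g$ are Lipschitz and $\|w\|\le C$, we obtain, for every $y$ and $\eta$,

$$\|D_i(y,w;\eta)-U_i(\eta)\|\le C\big(\|y-y^\star\|+\lambda^{-1}\big).\tag{5}$$

Thus $D_2(y^t,w;\eta^t)$ equals $U_2(\eta^t)$ plus an error of mean square at most $C\rho_t$. By Lemma A.1, $U_2(\eta^t)$ is bounded and has mean zero given $\mathcal G_t$. Lemma A.2 therefore applies with $A_t=D_2(y^t,\cdot\,;\eta^t)$ and $q^\star=w$, and gives $\mathbb E\|v^t-w\|^2\le C\rho_t$.

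Finally, the Lipschitz property of $D_1$ and (5) give

$$\|u(T,\lambda)-U_1(\eta)\|\le C\big(\|v^T-w\|+\|y^T-y^\star\|+\lambda^{-1}\big).$$

Each term on the right has mean square at most $C\rho_T$. □

The constant is uniform in $\xi$, so the bound also holds after averaging over $\xi$.

### A.5 The Bias and Variance of RT-MLMC

*Proof of Lemma 3.2.* All expectations are conditional on $\mathcal F_k$. Define $u_0,\dots,u_N$ on one sample sequence, independent of $n_k$, and put $\bar u_n:=\mathbb Eu_n$. Since $\theta\le1/2$, Lemma A.3 gives $\mathbb E\|u_n-U_1\|^2\le C2^{-2\theta n}$, with the same $U_1$ on every level. By Lemma A.1 and the triangle inequality,

$$\|\bar u_n-\nabla F(x_k)\|\le C2^{-\theta n},\qquad\mathbb E\|u_n-u_{n-1}\|^2\le C2^{-2\theta n},\qquad\mathbb E\|u_0\|^2\le C.$$

Let $P:=\sum_{n=m+1}^Np_n\le2^{-m}$. Averaging over $n_k$ and telescoping gives

$$\mathbb EG_k=\Big(\sum_{n=1}^Np_ns_n\Big)\bar u_0+\sum_{n=1}^Ns_n(\bar u_n-\bar u_{n-1})=(1-a_1)\bar u_m+a_1\bar u_N-(1-a_1)P\bar u_0.\tag{6}$$

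This is within $C2^{-\theta m}$ of $\nabla F(x_k)$. Since $m>c_0N-1$, the first claim follows. The second follows from $p_n^{-1}\le2^n$ and

$$\mathbb E\|G_k\|^2\le2\mathbb E\|u_0\|^2+2\sum_{n=1}^Ns_n^2p_n^{-1}\mathbb E\|u_n-u_{n-1}\|^2.\qquad\square$$

### A.6 Proof of Theorem 3.1

Consider any iteration $x_{k+1}=x_k-\alpha_kG_k$ with $\|\mathbb E[G_k\mid\mathcal F_k]-\nabla F(x_k)\|^2\le B_k$ and $\mathbb E\|G_k\|^2\le V$. The smoothness of $F$ gives

$$F(x_{k+1})\le F(x_k)-\alpha_k\langle\nabla F(x_k),G_k\rangle+C\alpha_k^2\|G_k\|^2.$$

Condition on $\mathcal F_k$, use $2\langle p,q\rangle\ge\|p\|^2-\|p-q\|^2$, take expectations and sum over $k$. This yields

$$\sum_{k=1}^K\alpha_k\mathbb E\|\nabla F(x_k)\|^2\le2\Delta+\sum_{k=1}^K\big(\alpha_kB_k+C\alpha_k^2V\big).\tag{7}$$

For Algorithm 1, Lemmas A.1 and A.3 allow $B_k=C/\sqrt{k+1}$ and $V=C$. The right side of (7) is then at most $C\log(K+1)$, and the left side is at least $K\alpha_KS_K$. This proves the rate. The counts follow because there are $K$ outer steps and $\sum_kT_k\le K^2$ inner steps. □

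### A.7 Proofs of Theorem 3.4 and Corollary 3.6

For $\theta=1/4$, Lemma 3.2 allows $B_k=C2^{-c_0N/2}$ and $V=C(2^{c_0N/2}+a_1^22^{N/2})$. Dividing (7) by $\alpha_0K$ gives (4).

We now make each of the three terms in (4) contribute at most $\epsilon^2/3$. Take the least $N$ with $C2^{-c_0N/2}\le\epsilon^2/3$. Then $2^{c_0N/2}=\Theta(\epsilon^{-2})$, and the hypothesis on $(c_0,a_1)$ gives $a_1^22^{N/2}=\mathcal O(\epsilon^{-2})$. A sufficiently small $\alpha_0=\Theta(\epsilon^4)$ handles the third term. A sufficiently large $K=\Theta(\epsilon^{-6})$ handles the first.

Each outer step uses one context, $\mathcal O(1)$ gradients in $x$, and $\sum_np_n2^n\le2N$ inner steps in expectation. This proves Theorem 3.4.

For $\theta=1/2$, the same substitution gives

$$S_K\le C\Big(\frac1{\alpha_0K}+2^{-c_0N}+\alpha_0N\Big).$$

Take $N=\Theta(\log\epsilon^{-1})$, $\alpha_0=\Theta(\epsilon^2/N)$ and $K=\Theta(N\epsilon^{-4})$. The expected cost is $\mathcal O(KN)$, which proves Corollary 3.6. □

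## B PROOF OF PROPOSITION 3.5

In this appendix $\epsilon$ is sufficiently small. The constants $c,C>0$ may also depend on $c_0$, $a_1$ and the constant in $\alpha_0=\mathcal O(\epsilon^4)$.

**The instance.** Let $x$ and $y$ be scalars, with no randomness in $f$ or $g$. Put $\phi(x):=2\sin(x/2+\pi/4)$, so that $\phi(x)\phi'(x)=\cos x$. Let $\psi$ be smooth and compactly supported, with $\psi(y)=y$ on $[-40,40]$. Take

$$f(x,y)=-\cos x+\phi(x)\psi(y),\qquad g(x,y)=y^2/2,\qquad x_1=\pi/2,\qquad y_k^0=0.$$

The assumptions hold with $\mu_g=1$ and some $\ell_{f,1}\ge1$. Here $y^\star=0$ and $F'(x)=\sin x$.

Induction in (2) gives $y^t=0$ and

$$z^t=-\Big(1-(-1)^t\binom7t\Big)\frac{\phi(x)}\lambda\in[-36,36].$$

Hence $u_n=\sin x-d_n\cos x$ for numbers $d_n$ that do not depend on $x$, with $d_n=1/\lambda_n$ for $n\ge3$. On level $n=n_k$, the step $h_k:=x_k-x_{k+1}$ is therefore

$$h_k=\alpha_0s_n(\sin x_k-b_n\cos x_k),\qquad b_n:=d_0+p_n^{-1}(d_n-d_{n-1}).$$

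We have $|b_n|\le C2^{3n/4}$ for all $n$, and $|b_n|\ge c2^{3n/4}$ for large $n$.

Write $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$. Since $\sum_n2^{-n}2^{15n/16}<\infty$,

$$\mathbb E_k|h_k|\le C\alpha_0,\qquad\mathbb E_k|h_k|^{5/4}\le C\alpha_0^{5/4}\le C\alpha_0\epsilon.\tag{8}$$

The calculation in (6) gives

$$\mathbb E_kh_k=\alpha_0(\bar s\sin x_k-B\cos x_k),\tag{9}$$

where $\bar s:=\sum_np_ns_n\in(0,1]$ and $B:=(1-a_1)d_m+a_1d_N-(1-a_1)Pd_0$. Since $m\to\infty$ and $P\le2^{-m}$, we have $B\ge c2^{-m/4}$.

Let $\operatorname{Av}(X_k):=\frac1K\sum_{k=1}^K\mathbb EX_k$. The hypothesis is $\operatorname{Av}(\sin^2x_k)\le\epsilon^2$. We draw three consequences from it.

**Step 1: leaving the starting point takes many steps.** By (8), $\mathbb E\sin x_k\ge1-C\alpha_0(k-1)$. This is at least $1/2$ when $k-1\le c/\alpha_0$. Therefore $\epsilon^2\ge\frac14\min\{1,c/(\alpha_0K)\}$, which gives

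$$1/K\le C\alpha_0\epsilon^2.\tag{10}$$

**Step 2: the bias forces $N$ to be large.** For all real $x$ and $h$,

$$|\sin(x-h)-\sin x+h\cos x|\le\min\{h^2/2,\,2|h|\}\le2|h|^{5/4}.\tag{11}$$

Apply this at $(x_k,h_k)$ and telescope. With (8) and (10), we get

$$|\operatorname{Av}(h_k\cos x_k)|\le2/K+C\alpha_0\epsilon\le C\alpha_0\epsilon.$$

Since $\operatorname{Av}(|\sin x_k|)\le\epsilon$ and $\operatorname{Av}(\cos^2x_k)\ge1-\epsilon^2$, equation (9) gives $B\le C\epsilon$. Hence $2^N\ge2^{m/c_0}\ge c\epsilon^{-4/c_0}$. Put $\gamma:=\min\{4/c_0,5\}$. We can then fix a level $n\le N$ with $c\epsilon^{-\gamma}\le2^n\le\epsilon^{-\gamma}$.

**Step 3: this level forces $\alpha_0$ to be small.** We use the identity

$$\sin^2h=\sin^2(x-h)-\sin^2x+2\sin^2x\,\sin^2h+\sin x\cos x\,\sin2h.$$

By (8), $\mathbb E_k\sin^2h_k\le C\alpha_0$. By (11) at $x=0$, together with (8), (9) and $B\le C\epsilon$,

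$$|\mathbb E_k\sin2h_k|\le C\alpha_0(|\sin x_k|+\epsilon).$$

Averaging the identity at $(x_k,h_k)$ and using (10) therefore gives

$$\operatorname{Av}(\sin^2h_k)\le1/K+C\alpha_0\epsilon^2\le C\alpha_0\epsilon^2.$$

On the event $n_k=n$, we have $|h_k|\le C\epsilon^{4-3\gamma/4}\le1$, so

$$\sin^2h_k\ge\tfrac14h_k^2\ge\tfrac14a_1^2\alpha_0^2\big(\tfrac12b_n^2\cos^2x_k-1\big).$$

This event is independent of $x_k$ and has probability at least $2^{-n}$. Consequently,

$$\operatorname{Av}(\sin^2h_k)\ge c\alpha_0^22^{n/2}\ge c\alpha_0^2\epsilon^{-\gamma/2}.$$

Comparing the two bounds gives $\alpha_0\le C\epsilon^{2+\gamma/2}$. By (10), $K\ge c\epsilon^{-4-\gamma/2}$, as claimed. □
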